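# On Transportability of Action Spaces in Structural Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a structural causal bandit may have exponentially many possibly-optimal actions. Transportability theory decides whether source data determine the effect of one action. The existing bandit method repeats this test for every action, and searches every relaxation of the constraint on what can be manipulated. We determine how much of this enumeration is necessary. With $m$ source datasets, every non-transportable intervention set contains a non-transportable subset of at most $\lfloor\log_2(m+1)\rfloor$ variables. This holds in every diagram and is sharp for every $m$. A version for possibly-optimal actions decides whether a whole action space on $n$ variables is transportable in time $m\,n^{\log_2 m+O(1)}$. The exponent is optimal up to an additive constant under the Strong Exponential Time Hypothesis, and non-transportability is complete for polynomial time with log-squared nondeterminism. Finally, deciding whether some relaxation has a transportable action space takes polynomial time for two datasets and is NP-complete for three.

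## 1 Introduction

In a structural causal bandit (Lee and Bareinboim, 2018, 2019), arms are interventions on a system with a known causal diagram. The diagram and the set of non-manipulable variables determine the *possibly-optimal minimal intervention sets* (POMISs), among which an optimal arm can always be found. There may be exponentially many of them.

Park and Lee (2025) added data from related environments. Their algorithm transports or bounds the reward of every action before learning begins. It also searches a *dominance hierarchy*, whose levels treat some non-manipulable variables as manipulable. If all POMISs of the agent's own level are transportable, an optimal arm can be computed without exploration. If all POMISs of a relaxed level are transportable, the optimum of that level is an exactly known upper bound on the agent's optimum.

The object to be transported is thus an entire action space. Can one tell whether it is transportable without going through its actions?

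**Example. (Combination therapy)** Two drugs $A_1,A_2$ affect recovery $Y$, and each is confounded with it. An observational study and one trial per drug determine $P(y)$, $P_{a_1}(y)$ and $P_{a_2}(y)$, but not $P_{a_1,a_2}(y)$. So a failure can first appear in a combination. Now take thirty drugs, an arbitrary diagram, and six datasets, each from a different population and each randomizing any set of variables. One might expect that a failure could first appear in a large combination. It cannot. If the 466 combinations of at most two drugs are transportable, then all $2^{30}$ are.

Complete criteria are known for a single effect (Shpitser and Pearl, 2006; Lee et al., 2020; Kivva et al., 2022). Used directly, they reduce the question to combinations of at most $m$ variables, which leaves a search exponential in the number $m$ of datasets. Kandasamy et al. (2019) studied experiments that identify every effect in a single environment, with polynomial algorithms in special cases. Appendix A discusses these works.

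**Contributions.** (1) We prove the sharp bound $\lfloor\log_2(m+1)\rfloor$ on the size of a minimal failure, and obtain a quasi-polynomial test for an action space. (2) We determine the complexity class of this problem and prove matching conditional lower bounds. One gadget also shows that ordinary causal effect identification is P-complete. (3) We show that finding a transportable level of the dominance hierarchy becomes NP-hard at three datasets, and is polynomial below that.

## 2 Preliminaries

Capital letters are variables and bold letters are sets. We write $[k]=\{1,\dots,k\}$.

**Models and sources.** The diagram $\mathcal G$ is an acyclic graph with directed and bidirected edges on a set $\mathbf V$ of $n$ variables, including the reward $Y$. A model has an independent latent variable for each bidirected edge and private noise for each variable. Domains are finite and arbitrary, and observational distributions are positive.

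Source $\pi^i$ shares with the target $\pi^*$ the mechanism and exogenous law of every variable outside a discrepancy set $\Delta^i$. A *dataset* consists of a source and a set $\mathbf Z$, and supplies $P^i_{\mathbf z}(\mathbf V\setminus\mathbf Z)$ for all $\mathbf z$. There are $m\ge1$ datasets. Dataset $j$ has discrepancy set $\Delta_j$ and experiment $\mathbf Z_j$.

A set $\mathbf X\subseteq\mathbf V\setminus\{Y\}$ is *transportable* if, in all such models, the datasets determine $P^*_{\mathbf x}(y)$ for all $\mathbf x,y$.

**Graphical notations.** *Siblings* are vertices joined by a bidirected edge. A nonempty set is *connected* if its own bidirected edges connect it. The *c-components* of a set are its maximal connected subsets. Let $\mathsf R(\mathbf X)$ be the set of vertices with a directed path to $Y$ that contains no vertex of $\mathbf X$. In particular, $Y\in\mathsf R(\mathbf X)$.

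A *hedge* for a connected set $\mathbf C$ is a connected set $\mathbf F\supsetneq\mathbf C$ in which every vertex has a directed path to $\mathbf C$ within $\mathbf F$. Every vertex of $\mathbf F\setminus\mathbf C$ therefore has both a child and a sibling in $\mathbf F$. Existence of a hedge within a given set can be tested in time $O(n^3)$ (Akbari et al., 2022).

**Definition 1 (Covering).** Dataset $j$ *covers* a connected set $\mathbf C$ if $\mathbf C\cap(\Delta_j\cup\mathbf Z_j)=\emptyset$ and every hedge for $\mathbf C$ meets $\mathbf Z_j$. A set is *covered* if some dataset covers it.

**Proposition 1 (Lee et al., 2020; Kivva et al., 2022).** *A set $\mathbf X$ is transportable if and only if every c-component of $\mathsf R(\mathbf X)$ is covered.*

Appendix B derives this form of the criterion for positive models.

## 3 Transportability of Action Spaces

A *level* is a set $\mathbf N\subseteq\mathbf V\setminus\{Y\}$ of variables treated as non-manipulable. A set $\mathbf X$ is *admissible* at this level if it avoids $\mathbf N\cup\{Y\}$. The POMISs of the level are the minimal admissible sets that can outperform all inequivalent ones in some model. Appendix C states their graphical characterization, which is all we use.

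**Definition 2 (Transportable level).** A level is *transportable* if all of its POMISs are transportable.

### 3.1 Territories and Obstructions

Testing only small POMISs would not work. If $Y$ has many manipulable parents with no other edges, every POMIS contains all of them. We instead test the POMISs *generated* by small sets.

**Definition 3 (Territory and obstruction).** For $\mathbf X\subseteq\mathbf V\setminus\{Y\}$, the *territory* $\mathsf T_{\mathbf N}(\mathbf X)$ consists of the vertices reachable from $Y$ within $\mathsf R(\mathbf X)$ by steps to a child, to a sibling, or to a parent in $\mathbf N$. Its *border* $\mathsf B_{\mathbf N}(\mathbf X)$ is the set of its parents that lie outside it. The set $\mathbf X$ is an *obstruction* at level $\mathbf N$ if some c-component of its territory is uncovered.

Every c-component of $\mathsf T_{\mathbf N}(\mathbf X)$ is a c-component of $\mathsf R(\mathbf X)$. The definition also gives

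$$
\mathbf S\subseteq\mathbf X,\quad \mathbf N\subseteq\mathbf N'\quad\Longrightarrow\quad \mathsf T_{\mathbf N}(\mathbf X)\subseteq\mathsf T_{\mathbf N'}(\mathbf S).\tag{1}
$$

The next lemma restates the characterization of Lee and Bareinboim without projecting out $\mathbf N$.

**Lemma 1.** *The POMISs of level $\mathbf N$ are exactly the borders $\mathsf B_{\mathbf N}(\mathbf X)$ of admissible sets $\mathbf X$, and $\mathsf R(\mathsf B_{\mathbf N}(\mathbf X))=\mathsf T_{\mathbf N}(\mathbf X)$. Hence a level is transportable if and only if it has no admissible obstruction.*

### 3.2 Small Obstructions

In the two-drug example, the three proper subsets of $\{A_1,A_2\}$ used three different datasets. This is forced in every diagram: each proper subset of a minimal obstruction needs a dataset of its own. Put

$$\kappa=\lfloor\log_2(m+1)\rfloor .$$

**Theorem 1 (Small obstructions).**

1. *At every level, every obstruction contains an obstruction of size at most $\kappa$.*
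2. *Every non-transportable set contains a non-transportable subset of size at most $\kappa$.*
3. *For every $m$, both statements fail if $\kappa$ is replaced by $\kappa-1$.*

The proof is in Appendix C. It justifies the following procedure.

> **Algorithm 1. Testing a level $\mathbf N$**
>
> 1. For each admissible $\mathbf X$ with $|\mathbf X|\le\kappa$, compute $\mathsf T_{\mathbf N}(\mathbf X)$.
> 2. If one of its c-components is uncovered, return $\mathsf B_{\mathbf N}(\mathbf X)$.
> 3. If this never happens, report that the level is transportable.

**Corollary 1.** *In time $O(m\,n^{\kappa+4})$, Algorithm 1 returns a non-transportable POMIS or correctly reports that there is none.*

*Proof.* Correctness follows from Lemma 1 and Theorem 1. At most $n^\kappa$ sets are examined. Each has at most $n$ c-components, and each c-component needs $m$ hedge tests. ∎

The same small family of c-components can be used to choose among sources.

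**Corollary 2 (Source selection).** *Suppose a level is transportable and the datasets have positive costs. In time polynomial in $n^\kappa$ and the input length, one can find a subcollection that still transports the level and costs at most $1+(\kappa+1)\ln n$ times the minimum.*

*Proof.* A subcollection has at most $m$ members. By Theorem 1, it transports the level exactly when it covers the at most $n^{\kappa+1}$ c-components examined by Algorithm 1. Greedy weighted set cover on $r$ elements has ratio at most $1+\ln r$ (Chvátal, 1979). ∎

## 4 Complexity of Transporting an Action Space

Let LEVEL be the problem of deciding whether a given level is transportable. Its input consists of $\mathcal G$ as adjacency lists, $Y$, $\mathbf N$ and the pairs $(\Delta_j,\mathbf Z_j)$. On inputs of length $L$, Algorithm 1 takes time $L^{O(\log L)}$. So LEVEL is not coNP-hard unless NP has quasi-polynomial algorithms. We now show that this running time is essentially optimal.

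The class $\beta_2\mathrm P$ consists of the problems with a polynomial-time verifier and certificates of $O(\log^2L)$ bits (Kintala and Fischer, 1980; Díaz and Torán, 1990). We use two hypotheses about formulas on $\nu$ variables (Impagliazzo and Paturi, 2001). Under the Exponential Time Hypothesis (ETH), 3-SAT has no $2^{o(\nu)}$ algorithm. Under its strong form (SETH), there is no $\delta>0$ for which $d$-SAT has an $O(2^{(1-\delta)\nu})$ algorithm for every $d$.

**Theorem 2 (Complexity of a level).**

1. *The complement of LEVEL is $\beta_2\mathrm P$-complete under polynomial-time many-one reductions.*
2. *Under SETH, for every fixed $m\ge7$ and $\varepsilon>0$, LEVEL has no $O(n^{\kappa-1-\varepsilon})$ algorithm.*
3. *Under ETH, LEVEL has no $L^{o(\log L)}$ algorithm, even when $\mathbf N=\emptyset$.*

*All three lower bounds hold with empty discrepancy sets.*

The reductions, in Appendix D, divide the intervention variables into blocks. The datasets handle every intervention that leaves a block untouched. An intervention that touches all blocks encodes a truth assignment, and its transportability tests that assignment. For part 1 the test is an arbitrary circuit, evaluated by the existence of a hedge. This has a consequence for a single effect as well.

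**Corollary 3.** *Deciding whether the effect of one variable on another is identifiable from observational data is P-complete under logarithmic-space reductions.*

## 5 Transportable Levels of the Dominance Hierarchy

Let $\mathbf N^*$ be the agent's actual constraint. Every level $\mathbf N\subseteq\mathbf N^*$ bounds the agent's optimum from above, and enlarging $\mathbf N$ can only tighten the bound (Park and Lee, 2025, Theorem 1). Their search stops descending at a transportable level, but may visit all $2^{|\mathbf N^*|}$ levels.

To illustrate, consider their second task. Its edges are

$$A\to Y,\qquad A\to C,\qquad B\to C\to Y,\qquad C\leftrightarrow B\leftrightarrow Y.$$

The datasets $(\Delta_j,\mathbf Z_j)$ are $(\{A\},\emptyset)$ and $(\{B\},\{C\})$, and $\mathbf N^*=\{A,C\}$. Here $\kappa=1$. Among sets of size at most one, only $\{B\}$ produces an uncovered c-component, namely $\{C\}$. The territory $\mathsf T_{\mathbf N}(\{B\})$ contains $C$ exactly when $\mathbf N$ contains $A$ or $C$. So $\emptyset$ is the only transportable level of this hierarchy.

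With two datasets, variables can always be examined one at a time in this way. With three they can conflict. In the two-drug example, the levels $\{A_1\}$ and $\{A_2\}$ are transportable and their intersection is not.

**Theorem 3 (Threshold at three datasets).**

1. *If $m\le2$, transportable levels are closed under intersection. In polynomial time one can find an inclusion-maximal transportable level contained in $\mathbf N^*$, or report that there is none.*
2. *For every fixed $m\ge3$, deciding whether some level $\mathbf N\subseteq\mathbf N^*$ is transportable is NP-complete, even with empty discrepancy sets.*

The proof is in Appendix E.

## 6 Conclusion

The number of datasets limits how large a first failure of transportability can be, and the limit is logarithmic. An exponential action space can therefore be tested in quasi-polynomial time, which is optimal under standard hypotheses. The search over relaxed constraints behaves differently. It is easy while single variables witness all failures, and NP-complete as soon as pairs are needed.

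## A Related Works

**Identification and transportability.** Hedges are due to Shpitser and Pearl (2006), and we use the formulation of Akbari et al. (2022). Lee et al. (2020) treated arbitrary collections of sources and experiments. Kivva et al. (2022) proved completeness for experiments under positivity. Given a non-transportable $\mathbf X$, these criteria yield a non-transportable subset of size at most $m$: keep one member of $\mathbf X$ from one hedge per dataset. In particular, the case $m=1$ of Theorem 1(2) is implicit in the hedge criterion. To our knowledge, the logarithmic bound is new.

**Experimental design.** Kandasamy et al. (2019) is the closest work on many effects at once. It seeks a smallest collection of experiments identifying every effect, with all variables manipulable. Akbari et al. (2022) proved that minimum-cost design for one effect is NP-complete. In LEVEL the datasets are given, and the reward and the constraint determine which effects matter.

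**Structural causal bandits.** Territories and borders come from Lee and Bareinboim (2018, 2019). The dominance hierarchy is due to Park and Lee (2025); see also their revised treatment (Park and Lee, 2026).

**Limited nondeterminism.** A counting argument likewise gives logarithmic witnesses for VC dimension (Papadimitriou and Yannakakis, 1996). Representing each assignment to a block of Boolean variables by a vertex is a standard device; see Pătraşcu and Williams (2010).

## B Background

Write $Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)$. We use the following results for positive models (Shpitser and Pearl, 2006; Kivva et al., 2022).

- The effect $P_{\mathbf x}(y)$ is a marginal of $\prod_{\mathbf C}Q[\mathbf C]$, where $\mathbf C$ ranges over the c-components of $\mathsf R(\mathbf X)$.
- If $\mathbf A$ contains $\mathbf C$ and contains no hedge for it, then $Q[\mathbf A]$ determines $Q[\mathbf C]$.
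- If, for some such $\mathbf C$, none of $\mathbf A_1,\dots,\mathbf A_m$ has this property, then two positive models agree on all $Q[\mathbf A_j]$ and disagree on the effect.

*Proof of Proposition 1.* If a dataset from $\pi^i$ covers $\mathbf C$, it determines $Q^i[\mathbf C]$. This equals $Q^*[\mathbf C]$ because $\mathbf C$ avoids $\Delta^i$. Sufficiency follows.

Suppose a c-component $\mathbf C$ is uncovered. The third result applies with $\mathbf A_j=\mathbf V\setminus(\mathbf Z_j\cup(\mathbf C\cap\Delta_j))$. Take its two models as targets. From each, form source $\pi^i$ by drawing the variables of $\mathbf C\cap\Delta^i$ independently and uniformly. These sources are positive. Dataset $j$ is a fixed constant times $Q^*[\mathbf A_j]$, so the two collections give the same data. ∎

## C Territories and Obstructions

*Proof of Lemma 1.* For $U\notin\mathbf N$, let $\mathbf N(U)$ consist of $U$ and the vertices with a directed path to $U$ whose vertices other than $U$ all lie in $\mathbf N$. The latent projection $\mathcal H$ onto $\mathbf V\setminus\mathbf N$ has the following edges between distinct vertices:

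- $U\to U'$ when $U$ has a child in $\mathbf N(U')$;
- $U\leftrightarrow U'$ when $\mathbf N(U)$ and $\mathbf N(U')$ intersect or are joined by a bidirected edge.

Fix an admissible $\mathbf X$. Let $\mathbf K$ be the set reachable from $Y$ within $\mathsf R(\mathbf X)\setminus\mathbf N$ by steps to children and siblings in $\mathcal H$. By Lee and Bareinboim (2018, Theorem 6; 2019, Theorem 4), $\mathbf X$ is a POMIS if and only if $\mathrm{Pa}_{\mathcal H}(\mathbf K)\setminus\mathbf K=\mathbf X$.

Put $\mathbf T=\mathsf T_{\mathbf N}(\mathbf X)$ and $\mathbf T'=\bigcup_{U\in\mathbf K}\mathbf N(U)$. We show that they are equal. Since $\mathbf X$ avoids $\mathbf N$, the set $\mathsf R(\mathbf X)$ is the union of the $\mathbf N(U)$ with $U\in\mathsf R(\mathbf X)\setminus\mathbf N$.

The set $\mathbf T'$ is closed under parents in $\mathbf N$. If a vertex of $\mathbf N(U)$ has a child or sibling in $\mathbf N(U')$, then $U'$ equals $U$ or is a child or sibling of $U$ in $\mathcal H$. So $\mathbf T'$ is closed under all three steps within $\mathsf R(\mathbf X)$, and $\mathbf T\subseteq\mathbf T'$.

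Conversely, suppose $\mathbf T$ meets $\mathbf N(U)$ for some $U\in\mathsf R(\mathbf X)\setminus\mathbf N$. It then contains $U$ by child steps, and all of $\mathbf N(U)$ by parent steps. Hence $\mathbf T\setminus\mathbf N$ is closed under the steps defining $\mathbf K$, and $\mathbf T'\subseteq\mathbf T$.

It follows that $\mathbf B:=\mathsf B_{\mathbf N}(\mathbf X)$ equals $\mathrm{Pa}_{\mathcal H}(\mathbf K)\setminus\mathbf K$. Thus $\mathbf B$ is admissible, and the POMISs are the admissible sets that equal their own border.

A directed path to $Y$ from outside $\mathbf T$ meets $\mathbf B$. Each vertex of $\mathbf T$ has a directed path to $Y$ in $\mathsf R(\mathbf X)$, and this path stays in $\mathbf T$. So $\mathsf R(\mathbf B)=\mathbf T$. The steps that generate $\mathbf T$ stay inside it, so $\mathsf T_{\mathbf N}(\mathbf B)=\mathbf T$. Therefore $\mathbf B$ is its own border and is a POMIS. The last assertion follows from Proposition 1. ∎

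**Lemma 2.**

*(a) Every hedge for a c-component of $\mathsf R(\mathbf X)$ meets $\mathbf X$.*

*(b) Let $\mathbf C\subseteq\mathbf D$ be connected sets, and let dataset $j$ cover $\mathbf D$. Every hedge for $\mathbf C$ that avoids $\mathbf Z_j$ lies in $\mathbf D$.*

*Proof.* (a) A hedge avoiding $\mathbf X$ would be a larger connected subset of $\mathsf R(\mathbf X)$. (b) Otherwise its union with $\mathbf D$ would be a hedge for $\mathbf D$ avoiding $\mathbf Z_j$. ∎

*Proof of Theorem 1.* **Part 1.** Let $\mathbf X$ be an inclusion-minimal obstruction, and let $\mathbf C$ be an uncovered c-component of its territory. For $\mathbf S\subsetneq\mathbf X$, let $\mathbf C_{\mathbf S}$ be the c-component of $\mathsf R(\mathbf S)$ containing $\mathbf C$. It avoids $\mathbf S$, and it can only shrink as $\mathbf S$ grows. By (1), it is a c-component of $\mathsf T_{\mathbf N}(\mathbf S)$. By minimality, some dataset $j(\mathbf S)$ covers it.

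We claim that $\mathbf S\mapsto j(\mathbf S)$ is injective. Suppose $j(\mathbf S)=j(\mathbf S')=j$ with $\mathbf S\ne\mathbf S'$. After exchanging the two sets if necessary, choose $W\in\mathbf S'\setminus\mathbf S$. Let $j'=j(\mathbf X\setminus\{W\})$.

The set $\mathbf C$ lies in $\mathbf C_{\mathbf X\setminus\{W\}}$, so it avoids $\Delta_{j'}\cup\mathbf Z_{j'}$. Since it is uncovered, it has a hedge $\mathbf F$ avoiding $\mathbf Z_{j'}$. Lemma 2(b), applied to $j'$, gives

$$\mathbf F\subseteq\mathbf C_{\mathbf X\setminus\{W\}}\subseteq\mathbf C_{\mathbf S}.$$

By the first inclusion, $\mathbf F$ avoids $\mathbf X\setminus\{W\}$. By the second, it avoids $\mathbf Z_j$. We may therefore apply Lemma 2(b) to $j$, obtaining $\mathbf F\subseteq\mathbf C_{\mathbf S'}$. Hence $W\notin\mathbf F$. So $\mathbf F$ avoids all of $\mathbf X$, contrary to Lemma 2(a).

This proves the claim. Thus $2^{|\mathbf X|}-1\le m$, and $|\mathbf X|\le\kappa$.

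**Part 2.** Part 1 does not require admissibility. For $\mathbf N=\mathbf V\setminus\{Y\}$ we have $\mathsf T_{\mathbf N}(\mathbf X)=\mathsf R(\mathbf X)$, so the obstructions are exactly the non-transportable sets.

**Part 3.** Let $\mathbf A=\{A_1,\dots,A_\kappa\}$, with $A_i\to Y$ and $A_i\leftrightarrow Y$. Take $\mathbf N=\emptyset$ and no discrepancies. Supply an experiment on each of the $2^\kappa-1$ proper subsets of $\mathbf A$, and reach $m$ datasets by repeating one in further sources.

For $\mathbf X\subsetneq\mathbf A$, the experiment on $\mathbf X$ covers the only c-component, $\mathbf V\setminus\mathbf X$. For $\mathbf X=\mathbf A$, the c-component $\{Y\}$ is uncovered, because every experiment misses some hedge $\{A_i,Y\}$. ∎

## D Lower Bounds for a Single Level

All discrepancy sets in this appendix and the next are empty. We identify a dataset with its experiment.

### D.1 Evaluating a Circuit with Hedges

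Let $\Gamma$ be a circuit of binary AND and OR gates. Its *gadget* has vertices $Y$ and $O$, and a vertex $W_g$ with $W_g\leftrightarrow Y$ for every gate or input $g$. Add $O\to Y$ and $O\leftrightarrow W_{\mathrm{out}}$, where out is the output. The remaining vertices and edges are as follows.

| Type of $g$ | New vertices | Edges |
|---|---|---|
| $g_1\vee g_2$ | none | $W_g\to W_{g_1}$, $\;W_g\to W_{g_2}$ |
| $g_1\wedge g_2$ | $H_g$ | $W_g\to H_g\to W_{g_1}$, $\;H_g\leftrightarrow W_{g_2}$ |
| input | $H_g$, $K_g$ | $W_g\to H_g\to O$, $\;H_g\leftrightarrow K_g\leftrightarrow Y$ |

The gadget is acyclic. Call the $K_g$ *markers*, and call $O$, the $W_g$ and the $H_g$ *internal*. Every directed path from an internal vertex to $Y$ contains $O$.

**Lemma 3.** *Suppose $\mathcal G$ contains the gadget and has no further edges at internal vertices. Let $\mathbf C\ni Y$ be connected and contain no internal vertex. Set input $g$ true exactly when $K_g\in\mathbf C$.*

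*(a) If $\Gamma$ is true, then adding some internal vertices to $\mathbf C$ gives a hedge.*

*(b) If a hedge $\mathbf F$ for $\mathbf C$ contains $O$ and no marker outside $\mathbf C$, then $\Gamma$ is true.*

*Proof.* (a) Add $O$, and add $W_g$ and (where it exists) $H_g$ for every true $g$. Each added $W_g$ is a sibling of $Y$. The sibling of $O$ and the sibling of each added $H_g$ are present, so the set is connected. Each added vertex has a child in the set, so by acyclicity it has a directed path to $\mathbf C$.

(b) We show by induction along the circuit that $W_g\in\mathbf F$ implies that $g$ is true. The vertex $W_g$ has a child in $\mathbf F$, which settles OR gates. For an AND gate this child is $H_g$. Its only child $W_{g_1}$ and its only sibling $W_{g_2}$ must then lie in $\mathbf F$. For an input, $H_g\in\mathbf F$ forces $K_g\in\mathbf F$, and so $K_g\in\mathbf C$. Finally, $O\in\mathbf F$ forces its only sibling $W_{\mathrm{out}}$ into $\mathbf F$. ∎

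*Proof of Corollary 3.* Membership in P follows from the hedge test. Evaluating a monotone circuit is P-complete (Goldschlager, 1977). Given a circuit and an assignment, build the gadget and add $K_g\to Y$ for each true input. This takes logarithmic space.

The set $\mathsf R(\{O\})$ consists of $Y$ and the true markers, and is connected. Every hedge for it contains $O$ by Lemma 2(a). No hedge contains a false marker, since that has no child. By Lemma 3, $P_o(y)$ is identifiable exactly when the circuit is false. The class P is closed under complement. ∎

### D.2 Encoding Circuit Satisfiability

**Lemma 4.** *Let $\Phi$ be a Boolean circuit of size $s$ whose inputs form $k\ge1$ blocks of $b\ge1$ bits. There is an instance of LEVEL with $O(s+kb2^b)$ vertices and edges and $2^{k+1}-1$ datasets that is non-transportable exactly when $\Phi$ is satisfiable. It can be built in time nearly linear in its length.*

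*Proof.* Put $q=2^b$ and identify $[q]$ with $\{0,1\}^b$. Push the negations of $\Phi$ to its inputs, at most doubling its size. Introduce new inputs $(i,p)\in[k]\times[q]$. Replace the literal "bit $t$ of block $i$ equals $c$" by the conjunction of all $(i,p)$ for which bit $t$ of $p$ differs from $c$.

This gives a monotone circuit $\Gamma$ of size $O(s+kbq)$. When its false inputs are exactly $(1,p_1),\dots,(k,p_k)$, its value is $\Phi(p_1,\dots,p_k)$.

Take the gadget of $\Gamma$. Add vertices $A_{i,p}$, $B_{i,p}$ and $D_i$, with edges

$$K_{i,p}\to A_{i,p}\leftarrow B_{i,p},\qquad A_{i,p}\to Y\leftarrow D_i,\qquad A_{i,p}\leftrightarrow D_i,$$

$$Y\leftrightarrow B_{i,1}\leftrightarrow\cdots\leftrightarrow B_{i,q}\leftrightarrow D_i .$$

Only $O$ and the $A_{i,p}$ are manipulable. Write $D_0=O$. The experiments are $\mathbf D_I=\{D_i:i\in I\}$ for $I\subsetneq\{0,\dots,k\}$.

Fix an admissible $\mathbf X$. Let $I(\mathbf X)$ contain $0$ if $O\in\mathbf X$, and contain $i\ge1$ if some $A_{i,p}\in\mathbf X$. Let $\mathbf C$ be a c-component of $\mathsf R(\mathbf X)$.

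*Case 1: $Y\notin\mathbf C$.* No hedge contains $Y$, since $Y$ has no child. Each vertex of $\mathbf X$ has $Y$ as its only child, so no hedge meets $\mathbf X$. By Lemma 2(a) there is no hedge, and $\mathbf D_\emptyset$ covers $\mathbf C$.

In the other cases $Y\in\mathbf C$, so $\mathbf C$ lies in the territory. Each of $K_{i,p}$ and $B_{i,p}$ belongs to $\mathsf R(\mathbf X)$ exactly when $A_{i,p}\notin\mathbf X$. Hence $K_{i,p}\in\mathbf C$ exactly when $A_{i,p}\notin\mathbf X$. For $i\ge1$, a bidirected path from $D_i$ to $Y$ uses every $B_{i,p}$. So $D_i\notin\mathbf C$ for all $i\in I(\mathbf X)$.

*Case 2: $Y\in\mathbf C$ and $I(\mathbf X)\ne\{0,\dots,k\}$.* The only sibling of $A_{i,p}$ is $D_i$. A hedge avoiding $\mathbf D_{I(\mathbf X)}$ would therefore avoid $\mathbf X$, contrary to Lemma 2(a). So $\mathbf D_{I(\mathbf X)}$ covers $\mathbf C$.

*Case 3: $Y\in\mathbf C$ and $I(\mathbf X)=\{0,\dots,k\}$.* Now $\mathbf C$ has no internal vertex. If $I$ omits some $i\ge1$, then

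$$\mathbf C\cup\{D_i\}\cup\{A_{i,p},B_{i,p}:p\in[q]\}$$

is a hedge avoiding $\mathbf D_I$. Thus only $\mathbf D_{[k]}$ can cover $\mathbf C$.

A hedge avoiding $\mathbf D_{[k]}$ contains no $A_{i,p}$. It therefore contains no marker outside $\mathbf C$, and it contains $O$ by Lemma 2(a). By Lemma 3, $\mathbf C$ is uncovered exactly when $\Gamma$ is true on the assignment whose false inputs are $\{(i,p):A_{i,p}\in\mathbf X\}$.

Since $\Gamma$ is monotone, such an $\mathbf X$ exists if and only if one exists with a single $A_{i,p_i}$ in each block. This holds exactly when $\Phi$ is satisfiable. Lemma 1 finishes the proof. ∎

*Proof of Theorem 2(1).* By Theorem 1, a non-transportable level has an admissible obstruction describable in $O(\kappa\log n)=O(\log^2L)$ bits. It can be checked in polynomial time.

For hardness, fix a problem in $\beta_2\mathrm P$ and an input of length $\ell$. Convert its verifier into a polynomial-size circuit on the $O(\log^2\ell)$ certificate bits. Add unused bits if necessary and apply Lemma 4 with $k=b=O(\log\ell)$. The resulting instance has polynomial size. ∎

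*Proof of Theorem 2(2).* We may assume $\varepsilon<1$. Put $k=\kappa-1\ge2$. Given a $d$-CNF formula on $\nu$ variables, apply Lemma 4 with $b=\lceil\nu/k\rceil$. Repeat datasets until there are $m$. Both $n$ and the construction time are at most $2^{\nu/k}\mathrm{poly}(\nu)$. An $O(n^{k-\varepsilon})$ algorithm would solve $d$-SAT in time $2^{(1-\varepsilon/k)\nu}\mathrm{poly}(\nu)$ for every $d$, contradicting SETH. ∎

### D.3 The Unconstrained Level

*Proof of Theorem 2(3).* Let $\varphi$ be a 3-CNF formula on $\nu\ge2$ variables. Adding unused variables, divide them into $k=\lceil\sqrt\nu\,\rceil$ blocks of $k$ bits. Put $q=2^k$. For $i\in[k]$ and $p\in[q]$, take

$$Y\leftrightarrow A_{i,1}\leftrightarrow\cdots\leftrightarrow A_{i,q}\leftrightarrow D_i,\qquad Y\leftrightarrow K_{i,p}\to J_{i,p}\to A_{i,p}\to D_i\to Y .$$

Let $\mathbf N=\emptyset$. There are three kinds of experiment:

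- (a) $\mathbf D_I=\{D_i:i\in I\}$ for each $I\subsetneq[k]$;
- (b) each singleton $\{A_{i,p}\}$;
- (c) for each clause and each falsifying choice of values $p_i$ for the blocks it involves, the set $\mathbf D_{[k]}$ together with those $K_{i,p_i}$.

A clause involves at most three blocks, so $L=2^{O(\sqrt\nu)}$.

The vertex $J_{i,p}$ has no sibling and lies in no hedge. Hence a hedge can add only vertices $A_{i,p}$ and $D_i$ to its base. Adding $A_{i,p}$ requires $D_i$ to be in the hedge, and adding $D_i$ requires $Y$ to be in the base.

Let $\mathbf C$ be a c-component of any $\mathsf R(\mathbf X)$. If it contains neither $Y$ nor any $D_i$, it has no hedge and $\mathbf D_\emptyset$ covers it. If it contains $D_i$ but not $Y$, then $\mathbf C=\{A_{i,p+1},\dots,A_{i,q},D_i\}$ for some $p\in[q]$. Every hedge contains its only outside sibling $A_{i,p}$, so an experiment of kind (b) covers it.

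Now let $Y\in\mathbf C$ and $I=\{i:D_i\notin\mathbf C\}$. For $i\notin I$, all $A_{i,p}$ lie in $\mathbf C$. So no hedge avoids $\mathbf D_I$, and $\mathbf C$ is covered if $I\ne[k]$.

Suppose $I=[k]$. An experiment of kind (a) or (b) misses $\{D_i,A_{i,1},\dots,A_{i,q}\}$ for some $i$. Adding this set to $\mathbf C$ gives a hedge, so the experiment does not cover $\mathbf C$. An experiment of kind (c) covers $\mathbf C$ exactly when its vertices $K_{i,p_i}$ all lie outside $\mathbf C$.

Since $I=[k]$, each block has some $A_{i,p_i}\notin\mathsf R(\mathbf X)$, and then $K_{i,p_i}\notin\mathbf C$. If $\varphi$ is unsatisfiable, $(p_1,\dots,p_k)$ falsifies a clause, so $\mathbf C$ is covered. In that case the level is transportable.

Conversely, let $(p_1,\dots,p_k)$ satisfy $\varphi$ and take $\mathbf X=\{A_{i,p_i}:i\in[k]\}$. For the c-component $\mathbf C$ containing $Y$ we have $I=[k]$, and $K_{i,p}\in\mathbf C$ whenever $p\ne p_i$. No experiment covers $\mathbf C$, so $\mathbf X$ is an obstruction.

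An $L^{o(\log L)}$ algorithm would therefore decide $\varphi$ in time $2^{o(\nu)}$. ∎

## E Searching the Dominance Hierarchy

*Proof of Theorem 3(1).* Here $\kappa=1$. A level is transportable exactly when neither $\emptyset$ nor an admissible singleton is an obstruction. By (1), an obstruction at one level is an obstruction at every larger level.

A set of size at most one that is admissible at $\mathbf N_1\cap\mathbf N_2$ is admissible at $\mathbf N_1$ or at $\mathbf N_2$. This proves closure under intersection.

Given $\mathbf N_0\subseteq\mathbf N^*$, start with $\mathbf N=\mathbf N_0$. While some admissible singleton $\{W\}$ is an obstruction, add $W$ to $\mathbf N$. By induction, every transportable level containing $\mathbf N_0$ contains the current $\mathbf N$.

If the final $\mathbf N$ is not contained in $\mathbf N^*$, or if $\emptyset$ is an obstruction at it, then no transportable level lies between $\mathbf N_0$ and $\mathbf N^*$. Otherwise $\mathbf N$ is the least one.

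Run this procedure with $\mathbf N_0=\emptyset$. After each success, try $\mathbf N_0=\mathbf N\cup\{W\}$ for each $W\in\mathbf N^*\setminus\mathbf N$, and continue from any successful run. When all attempts fail, $\mathbf N$ is inclusion-maximal. There are $O(n^2)$ runs, each taking polynomial time. ∎

*Proof of Theorem 3(2).* For fixed $m$, Corollary 1 gives membership in NP. Since datasets can be repeated, it suffices to prove hardness for $m=3$.

Let $\varphi$ be a nonempty formula with three literal occurrences per clause. Deleting tautological clauses and eliminating pure literals, we may assume that every variable occurs with both signs, never in the same clause.

**Construction.** For each pair $e$ consisting of a positive and a negative occurrence of one variable, create vertices $A_e,B_e,K_e$. Assign $A_e$ to the positive occurrence and $B_e$ to the negative one. The vertices assigned to an occurrence form its *layer*, which is nonempty. Add vertices $J,O,D,S,W,Y$ and the edges

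$$A_e\to K_e\leftarrow B_e,\qquad A_e\leftrightarrow K_e\leftrightarrow B_e,$$

$$Y\leftrightarrow J\to K_e\to O\to D\to W\to Y,\qquad S\to D,\qquad O\leftrightarrow D\leftrightarrow S .$$

For each clause, with layers $\mathbf L_1,\mathbf L_2,\mathbf L_3$, add all directed edges from each set to the next in the sequence

$$\{S\},\ \mathbf L_1,\ \mathbf L_2,\ \mathbf L_3,\ \{Y\}.$$

The graph is acyclic. The three experiments are $\emptyset$, $\{A_e\}_e$ and $\{B_e\}_e$. Let $\mathbf N^*=\mathbf V\setminus\{O,Y\}$.

The c-components of $\mathbf V$ are $\{Y,J\}$, $\{W\}$, $\{O,D,S\}$ and the triples $\{A_e,K_e,B_e\}$. The only directed edges within them point into $D$ or $K_e$. So a connected set has a hedge exactly when it is a proper subset of one of the triples and contains $D$ or $K_e$. The experiments $\{B_e\}_e$ and $\{A_e\}_e$ cover $\{A_e,K_e\}$ and $\{B_e,K_e\}$, respectively. The uncovered connected sets are exactly

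$$\{K_e\},\qquad\{D\},\qquad\{O,D\},\qquad\{S,D\}.\tag{2}$$

**From an assignment to a level.** Given a satisfying assignment, let the manipulable variables be $O$, $W$ and the layers of true occurrences. Let $\mathbf X$ be admissible. It does not contain both $A_e$ and $B_e$, so $\{K_e\}$ is not a c-component of $\mathsf R(\mathbf X)$.

If $O\notin\mathbf X$, then $D\in\mathsf R(\mathbf X)$ implies $O,S\in\mathsf R(\mathbf X)$. So no set in (2) is a c-component.

If $O\in\mathbf X$, then $J$ and all $K_e$ lie outside $\mathsf R(\mathbf X)$. Consider $Y$ together with the layers that come after the last true layer of their clause. This set has no outside child or sibling in $\mathsf R(\mathbf X)$. Its outside parents are $W$ and vertices of true layers, which are manipulable. Hence it contains the territory, and the territory omits $D$.

In both cases $\mathbf X$ is not an obstruction. The level is transportable.

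**From a level to an assignment.** Let $\mathbf N\subseteq\mathbf N^*$ be transportable. We make three observations.

First, $A_e$ and $B_e$ are not both manipulable. Otherwise the territory of $\{A_e,B_e\}$ would reach $K_e$ through $J$, and would have $\{K_e\}$ as a c-component.

Second, $S\in\mathbf N$. Otherwise the territory of $\{S\}$ would reach $O$ through $J$ and some $K_e$, and would have $\{O,D\}$ as a c-component.

Third, every clause has a wholly manipulable layer. Otherwise there would be a path $S\to V_1\to V_2\to V_3\to Y$ with $S,V_1,V_2,V_3\in\mathbf N$. The territory of the admissible set $\{O\}$ would then contain $S$, and would have $\{S,D\}$ as a c-component.

Choose a wholly manipulable layer in each clause. By the first observation, no two chosen occurrences are complementary. Making them all true satisfies $\varphi$. ∎

## F Limitations

**Population data.** The diagram and discrepancy sets are known, distributions are positive, and each dataset gives the full joint distribution for every value of its experiment. Estimation error and missing variables are not treated.

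**Deciding and evaluating.** Algorithm 1 decides whether all POMIS effects are determined. It does not evaluate them or maximize over arms. Theorem 3 concerns wholly transportable levels, and useful reward bounds may exist when no level is transportable.

**The unconstrained level.** The completeness proof in Theorem 2(1) uses non-manipulable variables. For $\mathbf N=\emptyset$ we prove the matching ETH bound, and leave $\beta_2\mathrm P$-completeness open.
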